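# Sharp Redundancy Rates for Sliding-Window Lempel-Ziv Compression with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Im and Verdú proved that a sliding-window Lempel-Ziv algorithm with side information at both terminals approaches the conditional entropy rate of every finite-alphabet stationary ergodic pair. Their theorem gives no rate of convergence. We determine the leading term of the redundancy. Let the alphabets $\mathcal A,\mathcal B$ have at least two letters each, let the window have size $n$ and the input length $K\ge n\log n$, and let a match length $l$ cost $(\beta+o(1))\log l$ bits. Against hidden Markov models with a slowly growing number of states, the worst-case redundancy per symbol is $(\beta+2+o(1))\log(|\mathcal A||\mathcal B|)\log\log n/\log n$. On a class of mixing pairs that includes the stationary irreducible aperiodic hidden Markov pairs of positive entropy, the average redundancy is $(\beta+o(1))H(\mathbf X,\mathbf Y)\log\log n/\log n$. We then propose a new phrase code for the same parsing, which lowers the average redundancy on this class to $O(1/\log n)$. With $n=\lceil\sqrt K\rceil$ and a sufficiently large fixed mixing constant, this order is minimax optimal among all prefix codes. Both algorithms are almost surely optimal for every stationary pair, ergodic or not, whenever $n\to\infty$ and $n/K\to0$.

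## I. Introduction

Universal codes compress a source without knowing its statistics. The Lempel-Ziv (LZ) algorithms [1], [2] do so by cutting the data into phrases and describing each phrase through an earlier occurrence. Wyner and Ziv [3] established the optimality of the sliding-window version for stationary ergodic sources, and Willems [4] treated phrases of fixed length. No rate of convergence holds for all ergodic sources [5]. Redundancy is therefore measured either against a family of models or on a restricted class of sources.

Without side information, bounds of order $\log\log n/\log n$ against finite-state models are given in [6], [7]. For sources with finite memory, A. J. Wyner [8] showed that the LZ algorithm with a fixed database of size $n$ has redundancy $(H+o(1))\log\log n/\log n$, where $H$ is the entropy rate. Wyner and Wyner [9] reduced it to $O(1/\log n)$ by modifying the algorithm. For a sliding window and equiprobable i.i.d. data, Wu [10] recently obtained a lower bound of order $\log\log n/\log n$ under logarithmic length codes, and a modification with redundancy $O(\log\log\log n/\log n)$.

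Often the compressor and the decompressor share a correlated sequence, such as a reference genome or an older version of a file. A conditional LZ78 algorithm for this setting is due to Ziv [11] and was analyzed by Uyematsu and Kuzuoka [12]. Context tree weighting was adapted in [13]. The grammar-based code of Yang, Kaltchenko and Kieffer [14] has redundancy $O(1/\log K)$ on inputs of length $K$, relative to finite-context conditional empirical entropies.

A conditional sliding-window algorithm was introduced by Subrahmanya and Berger [15] and studied by Jacob and Bansal [16]. Im and Verdú [17] modified it. They proved that, for stationary ergodic pairs, its expected rate tends to $H(\mathbf X|\mathbf Y)$ when first the input length and then the window size go to infinity. For stationary pairs that need not be ergodic, they obtained the corresponding statement with a fixed-length-parsing algorithm. Gavalakis and Kontoyiannis [18] derived second-order asymptotics for an idealized scheme that encodes one block using an infinite past. To our knowledge, the redundancy of the conditional sliding-window algorithm itself has not been determined.

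This paper strengthens the sliding-window theorem [17, Theorem 3] in three ways.

1. For the unchanged algorithm, we prove a nonasymptotic bound that holds for every pair of sequences (Theorem 1). It removes the ergodicity assumption and the prescribed order of limits, and gives almost sure convergence (Corollary 1). Its leading constant is exact against hidden Markov models with a slowly growing number of states (Theorem 2).
2. For a class of mixing pairs, we find the leading term of the average redundancy and show that it comes entirely from the match lengths (Theorem 3). The side information need not be Markov.
3. We give a phrase code with average redundancy $O(1/\log n)$ on the same class (Theorem 3). When the constant defining the class is large enough, no prefix code has a better minimax order (Theorem 4).

The exact constants require $K\ge n\log n$ and a length code satisfying (2) below. Theorems 2 and 4 require at least two side-information letters. Theorem 4 is a minimax statement and does not exclude faster rates on a fixed Markov source.

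Section II describes the algorithms, Section III analyzes them, and Section IV evaluates the constants in an example.

## II. Variable-length-parsing universal compression

The source $x=x_1^K$ and the side information $y=y_1^K$ take values in finite alphabets $\mathcal A$ and $\mathcal B$, with $|\mathcal A|\ge2$. Put $z_t=(x_t,y_t)$ and $\sigma=|\mathcal A||\mathcal B|$. The $\mathcal B$-component of a joint word $w$ is written $\bar w$. The window size $n$ satisfies $2\le n<K$, and both terminals know $n$, $K$ and $y$. Logarithms are binary, and $[a:b]=\{a,\dots,b\}$.

At a position $u>n$, the window is $\omega=z_{u-n}^{u-1}$. For $s\in[1:n]$, let $\omega^{(s)}$ be the infinite sequence that repeats the last $s$ symbols of $\omega$. The word $z_u^{u+l-1}$ has a copy starting at $u-s$, possibly overlapping it, exactly when it is a prefix of $\omega^{(s)}$. The numbers of joint matches and of side-information matches are therefore given by

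$$N(w)=|\{s: w\text{ is a prefix of }\omega^{(s)}\}|,\qquad c(b)=|\{s: b\text{ is a prefix of }\bar\omega^{(s)}\}|.$$

Both functions depend only on the window.

### A. Algorithm A

This is Algorithm 4 of [17]. The compressor sends $x_1^n$ in $\lceil n\log|\mathcal A|\rceil$ bits and sets $u_1=n+1$. The $i$-th phrase $w_i$ is the longest nonempty prefix of $z_{u_i}^K$ with $N(w_i)\ge1$, or the single symbol $z_{u_i}$ if there is no such prefix. Write $l_i=|w_i|$, $c_i=c(\bar w_i)$ and $u_{i+1}=u_i+l_i$. The number of phrases is $m$.

The length $l_i$ is sent with a fixed prefix code for the integers. If $l_i=1$ or $\lceil\log c_i\rceil\ge\lceil l_i\log|\mathcal A|\rceil$, the source symbols of the phrase follow in $\lceil l_i\log|\mathcal A|\rceil$ bits. Otherwise, $\lceil\log c_i\rceil$ bits select a joint match among the side-information matches.

Let $\lambda(l)$ be the length of the codeword for $l$. As in [17], we always assume that

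$$\lambda(l)\le\gamma\log(l+1)\tag{1}$$

for some constant $\gamma$. For exact constants we also assume that

$$\lambda(l)/\log l\to\beta\quad\text{as }l\to\infty.\tag{2}$$

The Elias delta and gamma codes [19] have $\beta=1$ and $\beta=2$, respectively.

### B. Algorithm B

Algorithm B has the same initial segment and the same phrases, but it describes the length and the location of a match together. At position $u$, call a joint word $w$ a *candidate* if

$$1\le|w|\le\min(n,K-u+1),\qquad N(w)\ge1,\qquad \bar w=y_u^{u+|w|-1}.$$

For a word with $N(w)\ge1$, let $j(w)$ be the number of its nonempty proper prefixes that have the same count $N$ as $w$. Define

$$\Omega=\sum_{\text{candidates }w}\frac{2^{-j(w)}}{c(\bar w)}.$$

By Kraft's inequality, both terminals can construct the same prefix code on the candidates with lengths

$$\lceil\log\Omega+j(w)+\log c(\bar w)\rceil.\tag{3}$$

> **Algorithm B**
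>
> Send $x_1^n$ without compression. For each phrase $w_i$:
>
> 1. If $w_i$ is a candidate and (3) is less than its cost under Algorithm A, send the bit 0 and the codeword of $w_i$.
> 2. Otherwise, send the bit 1 and the description used by Algorithm A.

There are at most $n^2$ candidates per phrase, and we do not try to optimize the running time. In the compacted trie of the sequences $\omega^{(s)}$, the number $j(w)$ is the position of $w$ along its edge. Naming a phrase by an edge and a position goes back to Fiala and Greene [20], and removing the cost of the length is the idea behind [9]. With side information the edges are far from equally likely. The weights $1/c(\bar w)$ correct for this.

## III. Analysis

Let $\ell_A(x|y)$ and $\ell_B(x|y)$ be the total codelengths. For each $y$ both codes are prefix-free, and

$$\ell_B(x|y)\le\ell_A(x|y)+m.\tag{4}$$

### A. Optimality for individual sequences

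An *$S$-state hidden Markov model* is a law of the form

$$P(z_1^K)=\sum_{s_0,\dots,s_K\in[1:S]}\pi(s_0)\prod_{t=1}^K W(z_t,s_t\,|\,s_{t-1}),$$

where $\pi$ is a distribution and $W$ is a stochastic kernel. Our benchmark is

$$F_S(x|y)=\inf_P\,\{-\log P(x|y)\},$$

where the infimum is over all such models with $P(y)>0$. The conditional law $P(x|y)$ may depend on all of $y$, including its future.

**Lemma 1.** *For $i<m$, let $w_i^+=z_{u_i}^{u_i+l_i}$. If $i<i'<m$ and $u_{i'}-u_i\le n$, then $w_i^+\ne w_{i'}^+$. Moreover, as $n\to\infty$, uniformly in $x$, $y$ and $K>n$,*

$$m\le(1+o(1))\frac{K\log\sigma}{\log n}.\tag{5}$$

*Proof.* If the two words were equal, phrase $i'$ could be lengthened.

For (5), cover $[n+1:K]$ by at most $K/n$ intervals of length $n$. There are fewer than $2\sigma^r$ words of length at most $r$. Hence each interval contains the starts of fewer than $2\sigma^r$ phrases with $i<m$ and $l_i<r$, and

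$$m\le1+2\sigma^rK/n+K/r.$$

Take $r=\lfloor\log_\sigma(n/\log^2n)\rfloor$. ∎

**Theorem 1.** *For all $x$, $y$, $K>n\ge2$ and $S\ge1$,*

$$\ell_A(x|y)\le F_S(x|y)+\sum_{i=1}^m\lambda(l_i)+2m\log\frac{4\sigma SK}{m}+\lceil n\log|\mathcal A|\rceil+\log n.\tag{6}$$

*Under (2), as $n\to\infty$, uniformly in $x$, $y$, $K$ and $S$,*

$$\frac{\ell_A(x|y)-F_S(x|y)}K\le\frac{(\beta+2+o(1))\log\sigma\,\log\log n+O(\log S)}{\log n}+O\!\left(\frac nK\right).\tag{7}$$

*Under (1) alone, (7) holds with $\gamma$ in place of $\beta$. Both versions of (7) also hold for $\ell_B$.*

*Proof.* Fix a model with $P(x,y)>0$. Write $w_i=(a_i,b_i)$, where $a_i$ is the source part and $b_i=\bar w_i$. Let $I=\{i<m:l_i\ge2\}$.

Let $M_{ss'}(a,b)$ be the probability that the model, started in state $s$, emits $(a,b)$ and ends in state $s'$. Put $M(b)=\sum_aM(a,b)$ and

$$q(a|b)=\frac1{S^2}\sum_{s,s'}\frac{M_{ss'}(a,b)}{M_{ss'}(b)},$$

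omitting terms with zero denominator. Then $\sum_aq(a|b)\le1$. Entrywise, $M(a,b)\le M(b)$ and $M(a,b)\le S^2q(a|b)M(b)$. Multiplying the matrices along the parsing gives

$$P(x|y)\le\prod_{i\in I}S^2q(a_i|b_i).\tag{8}$$

As in proofs of Ziv's inequality [6], [12], we weight the lengths geometrically. Let $p=m/K$ and $\theta(l)=p(1-p)^{l-1}$. Since $\sum_il_i\le K$,

$$\sum_{i\in I}\log\frac1{\theta(l_i)}\le m\log\frac{eK}m.\tag{9}$$

Now count the side-information matches by their starting positions:

$$\sum_{i\in I}c_i\,q(a_i|b_i)\theta(l_i)=\sum_{t=1}^K\ \sum_{\substack{i\in I:\ t<u_i\le t+n\\ b_i=y_t^{t+l_i-1}}}q(a_i|b_i)\theta(l_i).$$

For fixed $t$, the length $l_i$ determines $b_i$. The words $w_i^+$ in the inner sum are distinct by Lemma 1, so each pair $(l_i,a_i)$ occurs at most $\sigma$ times. The inner sum is thus at most $\sigma\sum_l\theta(l)=\sigma$. Jensen's inequality yields

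$$\sum_{i\in I}\log\big(c_i\,q(a_i|b_i)\theta(l_i)\big)\le|I|\log\frac{\sigma K}{|I|}\le m\log\frac{e\sigma K}m.$$

Together with (8) and (9), this gives

$$\sum_{i\in I}\log c_i\le-\log P(x|y)+2m\log\frac{SK}m+m\log(e^2\sigma).$$

Beyond its length code, each phrase costs at most $1+\log|\mathcal A|$ bits, plus $\log c_i$ if $i\in I$, plus $\log n$ if $i=m$. Since $2e^2\sigma|\mathcal A|\le16\sigma^2$, (6) follows.

Under (2), for every $\epsilon>0$, concavity of the logarithm gives

$$\sum_i\lambda(l_i)\le(\beta+\epsilon)\,m\log(K/m)+O_\epsilon(m).$$

Under (1), the same holds with $\gamma$ in place of $\beta+\epsilon$. The function $t\log(1/t)$ is increasing near zero, so (5) gives (7). The statement for $\ell_B$ follows from (4) and (5). ∎

**Corollary 1.** *Let $(\mathbf X,\mathbf Y)$ be jointly stationary, and let $\ell$ be either $\ell_A(X_1^K|Y_1^K)$ or $\ell_B(X_1^K|Y_1^K)$. If $n=n(K)\to\infty$ and $n/K\to0$, then $\mathbb E\ell/K\to H(\mathbf X|\mathbf Y)$, and $\ell/K$ converges almost surely to the conditional entropy rate of the ergodic component of the realization. Also,*

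$$\lim_{n\to\infty}\limsup_{K\to\infty}\mathbb E\ell/K=H(\mathbf X|\mathbf Y).$$

*Proof.* Fix $L$ and $r\in[0:L-1]$, and consider the following model. The side information is i.i.d. equiprobable, and so are the first $r$ source symbols. Each subsequent source block of length $L$ is drawn independently from $P_{X_1^L|Y_1^L}$, given the corresponding side-information block. This kernel is defined arbitrarily on blocks of probability zero.

This is a hidden Markov model whose number of states $S$ can be chosen to depend only on $L$ and $\sigma$. Averaging its codelength over $r$ gives, almost surely,

$$F_S(X_1^K|Y_1^K)\le\frac1L\sum_{t=1}^{K-L+1}-\log P_{X_1^L|Y_1^L}\big(X_t^{t+L-1}\,\big|\,Y_t^{t+L-1}\big)+O(1),$$

where the constant does not depend on $K$. Take expectations, apply Theorem 1, and let $L\to\infty$. Since $\mathbb E\ell\ge H(X_1^K|Y_1^K)$, both statements about the mean follow.

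If the pair is ergodic, the same display and the ergodic theorem give $\limsup\ell/K\le H(\mathbf X|\mathbf Y)$ almost surely. By Kraft's inequality,

$$\mathbb P\big[\ell\le-\log P(X_1^K|Y_1^K)-2\log K\big]\le K^{-2}.$$

The Borel-Cantelli lemma and the Shannon-McMillan-Breiman theorem, applied to $(\mathbf X,\mathbf Y)$ and to $\mathbf Y$, give the matching lower limit. In general, apply this to each ergodic component. ∎

### B. Worst-case redundancy of Algorithm A

In (7), the coefficient $\beta$ comes from the lengths and the coefficient 2 from the match locations. Both losses can occur together, with nearly the largest number of phrases that (5) allows.

**Theorem 2.** *Assume (2) and $|\mathcal B|\ge2$. Let $S_n\to\infty$ with $\log S_n=o(\log\log n)$. As $n\to\infty$, uniformly in $K\ge n\log n$,*

$$\max_{x,y}\frac{\ell_A(x|y)-F_{S_n}(x|y)}K=(\beta+2+o(1))\log\sigma\,\frac{\log\log n}{\log n}.$$

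*Proof.* The upper bound is (7). For the lower bound, fix $k\ge3$. Constants in this proof may depend on $k$. Assume that both alphabets contain 0 and 1, and put

$$\mathsf p=(0,0),\qquad\mathsf r=(0,1),\qquad T=\lceil\log n/\log\log n\rceil.$$

*The sequence.* A *core* is a joint word of length $dk$ with an arbitrary source part. Its side-information part consists of $d$ blocks of length $k$, each beginning with 1 and ending with 0, so it has no run of $k$ equal letters. There are $M_x=|\mathcal A|^{dk}$ source parts and $M_y=|\mathcal B|^{d(k-2)}$ side-information parts.

The *burst* of a core $v$ begins with three copies of

$$V=\mathsf r\,\mathsf p^{2T}v\,\mathsf r^{2T+1}.$$

These are followed by the $T^2$ *items* $\mathsf p^\alpha v\,\mathsf r^{\alpha'}$, with $(\alpha,\alpha')\in[T+1:2T]^2$ in lexicographic order. Every burst has the same length $\Lambda=(T^2+3)(dk+O(T))$.

Concatenate the bursts of all cores, running through the side-information parts in a fixed order for each source part. Repeat the result periodically, and let $z$ be the first $K$ symbols. Choose the least $d$ for which the period is at least $3n$. For large $n$,

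$$3n\le M_xM_y\Lambda\le6\sigma^kn,\qquad dk\le\frac k{k-2}\cdot\frac{\log n}{\log\sigma}+O(1),\qquad\Lambda=O(\log^3n).\tag{10}$$

*The parsing.* Consider a burst of $v$ that lies inside $[n+1:K]$. In $y$, the maximal runs of at least $k$ zeros are exactly the displayed runs of $\mathsf p$. Every occurrence of $\mathsf p^kv$ is therefore aligned with a displayed copy of $v$ in a burst of $v$. By (10), the previous such burst is outside the window.

We first show that a phrase ends exactly at the end of the third $V$. Consider the phrase that contains the last symbol of the second $V$.

- If it starts within the second $V$, the offset $|V|$ gives a match through the end of the third.
- If it starts earlier, it contains all of the second $V$. The only earlier occurrence of $V$ within distance $n$ is the first copy. The offset is then $|V|$, and the match again continues through the third copy.

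The phrase cannot also include the following symbol $\mathsf p$, because both earlier copies of $V$ are followed by $\mathsf r$.

Next, every item occurs inside $V$, but $\mathsf p^\alpha v\,\mathsf r^{\alpha'}\mathsf p$ has no earlier occurrence in the window. Indeed, the copies of $v$ in $VVV$ are followed by more than $2T$ symbols $\mathsf r$, and earlier items with the same $\alpha'$ have a smaller $\alpha$. By induction, every item except possibly the last is exactly one phrase.

*The cost.* The window contains at least $n/\Lambda-2$ complete consecutive bursts. By (10), at least $M_x/(6\sigma^k)-3$ of them have a core with side-information part $\bar v$. Each of these supplies $(2T-\alpha+1)(2T-\alpha'+1)$ side-information matches of the item $(\alpha,\alpha')$. Sending the item uncompressed costs at least $\log M_x+2T$ bits. Under either option, its cost beyond the length code is at least

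$$\log M_x+\log(2T-\alpha+1)+\log(2T-\alpha'+1)-O(1).$$

Its length lies between $T$ and $O(\log n)$, so its length code costs $(\beta+o(1))\log\log n$ bits. Using $\log T!\ge T\log T-O(T)$, we find that the items of the burst cost at least

$$(T^2-1)\log M_x+(\beta+2-o(1))\,T^2\log\log n.\tag{11}$$

*The model.* Let the side information be i.i.d. equiprobable. Set $X_t=0$ if $t\ge k$ and $Y_{t-k+1}=\dots=Y_t$. Otherwise let $X_t$ be an independent equiprobable symbol. This model has at most $k|\mathcal B|+1\le S_n$ states for large $n$. It pays for the cores and for the first $k-1$ symbols of each long run, which amounts to $(T^2+3)(\log M_x+O(1))$ bits per burst.

Since $\log M_x=O(\log n)=o(T^2)$, the cost (11) exceeds this by $(\beta+2-o(1))T^2\log\log n$. The initial segment and the incomplete bursts cost the model $O(n)=O(K/\log n)$ bits. Dividing the excess by $\Lambda$ and using (10), we obtain

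$$\frac{\ell_A(x|y)-F_{S_n}(x|y)}K\ge\Big(1-\frac2k\Big)(\beta+2-o(1))\log\sigma\,\frac{\log\log n}{\log n}.$$

As $k$ is arbitrary, the theorem follows. ∎

### C. Average redundancy of Algorithms A and B

Let $\mathbf Z=(\mathbf X,\mathbf Y)$ be a two-sided stationary process. From now on, $P(w)$ is the probability of a word under $\mathbf Z$ or $\mathbf Y$, according to its alphabet.

For $C\ge2$, let $\mathcal M(C)$ be the class of stationary pairs such that $Z_1$ is not deterministic and, for some integer $0\le d\le C$,

$$P(vav')\le C\,P(va)P(av'),\tag{12}$$

$$\sum_{|w|=d}P(vwv')\ge C^{-1}P(v)P(v')\tag{13}$$

for all joint symbols $a$ and all joint words $v,v'$, possibly empty.

Every nonconstant stationary hidden Markov pair with an irreducible aperiodic state chain belongs to some $\mathcal M(C)$. For (12), condition on the state $s$ reached after $a$. Only states with $P(a,s)>0$ contribute, and for these $P(v'|s)\le P(av')/P(a,s)$. For (13), choose $d$ so that the $d$-step transition matrix is positive.

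In this subsection $n$ is large, and implied constants depend only on $C$, the alphabets and the length code.

Summing over source words shows that $\mathbf Y$ also satisfies (12) and (13). For either process, (12) implies that every symbol of positive probability has probability at least $1/C$, and that

$$P(vv')\le CP(v)P(v').\tag{14}$$

Suppose that the process is not constant. Appending $d+1$ symbols to either end of a word then multiplies its probability by at most $1-C^{-2}$. To see this, apply (13) with a different outermost symbol of positive probability. With $\rho=(1-C^{-2})^{1/(C+1)}$, it follows that

$$\max\{P(wv),P(vw)\}\le2\rho^{|v|}P(w).\tag{15}$$

In particular, there is a constant $D$ such that a sequence has at most $D$ prefixes, and at most $D$ suffixes, with probability in any interval $[t,2t)$, $t>0$.

We also use the standard maximal inequality for likelihood ratios. For any laws $P,Q$ on infinite sequences,

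$$P\Big[\sup_{l\ge0}\log\frac{Q(\zeta_1^l)}{P(\zeta_1^l)}>t\Big]\le2^{-t}.\tag{16}$$

It follows by summing over the minimal words at which the ratio exceeds $2^t$.

We first study one phrase as a function of a window $\omega$ and an infinite continuation $\zeta$. The notation $\int\cdot\,dP$ means that $\zeta$ has the law of $Z_1^\infty$ while $\omega$ is held fixed. Define

$$U_Z=\sup_w\log^+\frac{nP(w)}{\max(1,N(w))},\qquad U_Y=\sup_w\log^+\frac{nP(\bar w)}{\max(1,c(\bar w))},$$

where $w$ ranges over the prefixes of $\zeta$. These quantities measure how far the counts in the window fall below their nominal values.

**Lemma 2.** *There is a function $\Delta\ge0$ with $\mathbb E\Delta(Z_1^n)=O(n^{-1/5})$ such that, for every window $\omega$ of positive probability,*

$$\int(U_Z+U_Y)\,dP\le O(1)+\Delta(\omega).$$

*Proof.* We treat $U_Z$. The same argument applies to $U_Y$ unless $\mathbf Y$ is constant, in which case $U_Y=0$.

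For a power of two $\tau\in[1,n]$, let $\mathcal T_\tau$ be the set of nonempty words with $\tau\le nP(w)<2\tau$. We may ignore the values of $\tau$ for which it is empty. Its words have total probability at most $D$. By (15), their lengths are at most an integer $L=O(\log(2n/\tau))$. Put $k=2(L+d)$, so that $k\tau/n=O(1)$.

Let $\omega=Z_1^n$, and cut it into $M=\lfloor n/k\rfloor\ge n/(2k)$ blocks of length $k$, discarding the remainder. A block *hits* $w\in\mathcal T_\tau$ if $w$ starts at one of its positions $d+1,\dots,d+k/2$. Such an occurrence lies inside the block.

We bound the probability of a hit by the second-moment method, as is usual for hitting times [21]. Let $\nu$ count these occurrences, so that $\mathbb E\nu=kP(w)/2$. By (15), two specified occurrences at distance $t<|w|$ have joint probability at most $2\rho^tP(w)$. By (14), the bound is $CP(w)^2$ when $t\ge|w|$. Hence $\mathbb E\nu^2=O(\mathbb E\nu)$, and $\mathbb P[\nu\ge1]\ge(\mathbb E\nu)^2/\mathbb E\nu^2$ is at least a constant times $k\tau/n$.

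A hit does not involve the first $d$ symbols of the block. By (13), its conditional probability given all earlier blocks is therefore at least $2\delta$, where $\delta$ is a positive constant times $k\tau/n$.

Let $h_i(w)$ be the number of the first $i$ blocks that hit $w$, and set

$$\Phi_i=\sum_{w\in\mathcal T_\tau}P(w)\,2^{-h_i(w)}.$$

Then $\Phi_0\le D$, and the conditional mean of $\Phi_i$ given the earlier blocks is at most $(1-\delta)\Phi_{i-1}$. A block hits at most $Dk/2$ words, so $0\le\Phi_{i-1}-\Phi_i\le Dk\tau/n$. Consequently,

$$\Phi_M\le D(1-\delta)^M+\sum_{i=1}^M(1-\delta)^{M-i}\epsilon_i,$$

where the $\epsilon_i$ are martingale differences with $|\epsilon_i|\le Dk\tau/n$. There is a constant $\kappa\in(0,1]$ with $(1-\delta)^M\le2^{-2\kappa\tau}$. Taking the mean, and using the orthogonality of the $\epsilon_i$, we get

$$\mathbb E\Phi_M\le D2^{-2\kappa\tau},\qquad\mathbb E\big(\Phi_M-D2^{-2\kappa\tau}\big)^+\le D\tau\sqrt{k/n}.$$

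Let $\pi_\tau$ be the total probability of the words in $\mathcal T_\tau$ with $N(w)<\kappa\tau$. Since $N(w)\ge h_M(w)$, we have $\pi_\tau\le2^{\kappa\tau}\Phi_M$. Thus $\Delta_\tau=(\pi_\tau-D2^{-\kappa\tau})^+$ satisfies

$$\mathbb E\Delta_\tau\le D\min\big\{2^{-\kappa\tau},\ 2^{\kappa\tau}\tau\sqrt{k/n}\big\}=O(n^{-1/4}\log^{3/2}n).$$

For the last step, use the first term if $2^{\kappa\tau}>n^{1/4}$ and the second otherwise.

A prefix with $nP(w)<1$ contributes nothing to $U_Z$. A prefix in $\mathcal T_\tau$ contributes at most $\log(2/\kappa)$ if $N(w)\ge\kappa\tau$, and at most $\log(2\tau)$ in any case. Therefore

$$\int U_Z\,dP\le\log\frac2\kappa+\sum_\tau\pi_\tau\log(2\tau)\le O(1)+\log(2n)\sum_\tau\Delta_\tau.$$

There are at most $\log(2n)$ values of $\tau$, so the last term has mean $O(n^{-1/5})$. ∎

We need three further quantities. First, let $G\ge0$ be the supremum, over all prefixes $w$ of $\zeta$ including the empty one, of the logarithms of

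$$\frac{N(w)}{nP(w)},\qquad\frac{c(\bar w)}{nP(\bar w)},\qquad\frac{\sigma^{-|w|}}{P(w)},\qquad\frac{|\mathcal A|^{-|w|}P(\bar w)}{P(w)}.$$

Second, we measure the dependence across the end of a phrase. Let

$$f_Z(l)=\log\frac{P(\zeta_1^l)}{P(\zeta_1^l\,|\,\zeta_{l+1}^\infty)},$$

define $f_Y(l)$ in the same way from $\bar\zeta$, and put

$$R=\sup_{l\ge1}\Big(f_Z(l)^++f_Y(l)^+-\tfrac12\big|\log\big(nP(\zeta_1^l)\big)\big|\Big)^+.$$

By (12) and martingale convergence, $P(\zeta_1^l|\zeta_{l+1}^\infty)\le CP(\zeta_1^{l+1})$ almost surely. Hence

$$0\le\log\frac{P(\zeta_1^l)}{P(\zeta_1^{l+1})}\le f_Z(l)+\log C,\tag{17}$$

and likewise $f_Y(l)\ge-\log C$.

Third, let $\Omega^*$ be the sum of $2^{-j(w)}/c(\bar w)$ over all nonempty $w$ such that $N(w)\ge1$ and $\bar w$ is a prefix of $\bar\zeta$. It is an upper bound on the normalizer $\Omega$ of Algorithm B.

All error terms will be bounded by a constant times

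$$\Xi(\omega,\zeta)=1+U_Z+U_Y+G+R+\Omega^*.$$

**Lemma 3.** *For every window $\omega$ of positive probability, $\int\Xi\,dP=O(1+\Delta(\omega))$.*

*Proof.* Lemma 2 covers $U_Z$ and $U_Y$. Each of the four ratios defining $G$ is a likelihood ratio, so (16) gives $\int G\,dP=O(1)$.

To bound $R$, for $V\in\{Z,Y\}$ let

$$\xi_V=\sup_{l\ge0}\log\frac{P(V_{1-l}^0)}{P(V_{1-l}^0\,|\,V_1^\infty)}.$$

Apply (16) backward in time, conditionally on $V_1^\infty$. This gives $\mathbb E2^{\xi_V/2}\le2$, and hence $\mathbb E2^{(\xi_Z+\xi_Y)/4}\le2$ by the Cauchy-Schwarz inequality. In $2^{R/4}$, replace the supremum by a sum and shift the $l$-th term by $l$ positions. By stationarity,

$$\int2^{R/4}dP\le1+\mathbb E\Big[2^{(\xi_Z+\xi_Y)/4}\sum_{l\ge1}2^{-|\log(nP(Z_{1-l}^0))|/8}\Big].$$

The inner sum is bounded by a constant, because at most $D$ suffix probabilities fall in each dyadic interval. Thus $\int R\,dP=O(1)$.

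Finally, with $r(b)=nP(b)/c(b)$,

$$\int\Omega^*dP=\frac1n\sum_{j\ge0}2^{-j}\sum_{w:\ N(w)\ge1,\ j(w)=j}r(\bar w).\tag{18}$$

Fix $j$, and associate with each word in the inner sum the set of offsets $s$ counted by $N(w)$. Any two of these sets are nested or disjoint. They are also distinct: of two different words with the same set, one is a prefix of the other and has a smaller value of $j(\cdot)$. A family of distinct nonempty subsets of a $k$-element set, any two nested or disjoint, has at most $2k$ members. In particular, the inner sum has at most $2n$ terms.

For an integer $t\ge0$, consider the minimal words $b$ with $c(b)\ge1$ and $r(b)>2^t$. They are prefix-free, so

$$\sum_bc(b)\le2^{-t}n\sum_bP(b)\le2^{-t}n\,P[U_Y>t].$$

If $r(\bar w)>2^t$, every offset associated with $w$ is counted on the left. The inner sum in (18) therefore has at most $2^{1-t}nP[U_Y>t]$ terms exceeding $2^t$. Since $r\le1+\sum_{t\ge0}2^t\mathbf 1\{r>2^t\}$, that sum is at most $2n(2+\int U_Y\,dP)$. Hence $\int\Omega^*dP\le8+4\int U_Y\,dP$, and Lemma 2 completes the proof. ∎

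**Lemma 4.** *Fix a window $\omega$. Let $w$ be the phrase parsed at the beginning of $\zeta$, without truncation, and put $l=|w|$ and $\imath=\log(P(\bar w)/P(w))$. For $P$-almost every $\zeta$:*

1. *$-\log P(w)=\log n+O(\Xi)$, and $f_Z(l)$ and $f_Y(l)$ are $O(\Xi)$;*
2. *$\log l=\log\log n+O(\Xi)$;*
3. *Algorithm A spends $\lambda(l)+\imath+O(\Xi)$ bits on $w$;*
4. *Algorithm B spends at most $\imath+O(\Xi)$ bits on $w$.*

*Proof.* By (15), $l$ is almost surely finite. Put $J=\log(nP(w))$.

1) Since $N(\zeta_1^{l+1})=0$, we have $\log(nP(\zeta_1^{l+1}))\le U_Z$. By (17) and the definition of $R$,

$$J\le U_Z+R+\tfrac12|J|+\log C.$$

So $J^+=O(\Xi)$. If $N(w)\ge1$, then $J\ge-G$. Otherwise $w$ is a single symbol and $J\ge-\log C$. Thus $J=O(\Xi)$. Both $f_Z(l)$ and $f_Y(l)$ lie between $-\log C$ and $R+|J|/2$.

2) By (15) and part 1, $l=O(\log n+\Xi)$. The third ratio in $G$ gives

$$l\log\sigma\ge-\log P(w)-G=\log n-O(\Xi).$$

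If $\Xi$ is below a sufficiently small constant times $\log n$, then $l$ is within a constant factor of $\log n$. Otherwise both $\log l$ and $\log\log n$ are $O(\Xi)$.

3) If $N(w)\ge1$, then $c(\bar w)\ge1$, and the definitions of $U_Y$ and $G$ give

$$\log c(\bar w)=\log(nP(\bar w))+O(\Xi)=\imath+J+O(\Xi)=\imath+O(\Xi).\tag{19}$$

The fourth ratio in $G$ gives $l\log|\mathcal A|\ge\imath-G$. Hence either option of Algorithm A costs at least $\imath-O(\Xi)$ bits beyond the length code. The upper bound follows from (19) if $l\ge2$, and from $\imath\ge0$ if $l=1$.

4) Suppose that $N(w)\ge1$ and $l\le n$. Let $v$ be the shortest nonempty prefix of $w$ with $N(v)=N(w)$, so that $|w|-|v|=j(w)$. By (15),

$$nP(v)\le2^{U_Z}N(w)\le2^{U_Z+G}\,nP(w)\le2^{U_Z+G+1}\rho^{j(w)}\,nP(v).$$

Hence $j(w)=O(\Xi)$. Also $\log\Omega\le\Omega^*\le\Xi$, so the claim follows from (3) and (19).

If $N(w)=0$, then $\lambda(l)=O(1)$. If $l>n$, then part 2 forces $\log l=O(\Xi)$, so $\lambda(l)=O(\Xi)$ by (1). In both cases the claim follows from part 3. ∎

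**Theorem 3.** *Fix $C\ge2$. As $n\to\infty$, uniformly over pairs in $\mathcal M(C)$ and over $K\ge n\log n$,*

$$\frac{\mathbb E\,\ell_B(X_1^K|Y_1^K)}K=H(\mathbf X|\mathbf Y)+O\!\left(\frac1{\log n}\right),\tag{20}$$

*and, if (2) holds,*

$$\frac{\mathbb E\,\ell_A(X_1^K|Y_1^K)}K=H(\mathbf X|\mathbf Y)+\big(\beta H(\mathbf X,\mathbf Y)+o(1)\big)\frac{\log\log n}{\log n}.\tag{21}$$

*Proof.* Parse $Z_{n+1}^\infty$ without truncation, and keep the $m$ phrases that start by time $K$. Only the last can differ from the actual phrase. Let $\Xi_i$ and $\imath_i$ be the values of $\Xi$ and $\imath$ at phrase $i$.

The event $E_u$ that a phrase starts at $u$ is determined by $Z_1^u$. By (12), the conditional law of $Z_u^\infty$ given $Z_1^u$ is at most $C$ times its unconditional law. Lemma 3 therefore gives

$$\mathbb E\big[\mathbf 1_{E_u}\,\Xi(Z_{u-n}^{u-1},Z_u^\infty)\big]=O\big(\mathbb P[E_u]+\mathbb E\Delta(Z_1^n)\big).$$

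Summing over $u\in[n+1:K]$ and using Lemma 2 and (5),

$$\mathbb E\sum_{i=1}^m\Xi_i=O\big(\mathbb Em+Kn^{-1/5}\big)=O(K/\log n).\tag{22}$$

The variables $-\log P(Z_t|Z_{t+1}^\infty)$ are nonnegative and have mean $H(\mathbf X,\mathbf Y)$. By the chain rule and part 1 of Lemma 4, their sum over phrase $i$ is $-\log P(w_i)+O(\Xi_i)$. The part of the last phrase beyond $K$ contributes at most $\log n+O(\Xi_m)$. The same reasoning applies to $\mathbf Y$, because $P(\bar w_m)\ge P(w_m)$. Using (22) and $n\le K/\log n$, we obtain

$$\mathbb E\sum_{i=1}^m-\log P(w_i)=KH(\mathbf X,\mathbf Y)+O(K/\log n),\tag{23}$$

$$\mathbb E\sum_{i=1}^m\imath_i=KH(\mathbf X|\mathbf Y)+O(K/\log n).\tag{24}$$

The initial segment costs $O(n)$ bits, and the actual last phrase costs $O(\log K)$ bits. For the untruncated last phrase, $\lambda(l_m)+\imath_m=O(\log n+\Xi_m)$. All of these have mean $O(K/\log n)$.

Part 4 of Lemma 4, with (22) and (24), now gives the upper bound in (20). The lower bound is $\mathbb E\ell_B\ge H(X_1^K|Y_1^K)\ge KH(\mathbf X|\mathbf Y)$, where the second step holds by subadditivity.

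In the same way, part 3 of Lemma 4 gives

$$\mathbb E\ell_A=KH(\mathbf X|\mathbf Y)+\mathbb E\sum_{i=1}^m\lambda(l_i)+O(K/\log n).\tag{25}$$

By (23) and part 1, $\mathbb Em=KH(\mathbf X,\mathbf Y)/\log n+O(K/\log^2n)$. Part 2 then yields

$$\mathbb E\sum_{i=1}^m\log l_i=KH(\mathbf X,\mathbf Y)\frac{\log\log n}{\log n}+O(K/\log n).$$

Under (2), $|\lambda(l)-\beta\log l|\le\epsilon\log l+O_\epsilon(1)$ for every $\epsilon>0$. Substituting in (25) proves (21). ∎

By (15), $H(\mathbf X,\mathbf Y)\ge\log(1/\rho)>0$. Under (2), Algorithm B therefore reduces the redundancy by a factor of order at least $\log\log n$ on every pair in $\mathcal M(C)$. The theorem allows constant $\mathbf Y$, so it also covers the sliding window without side information.

### D. Minimax optimality of Algorithm B

**Theorem 4.** *Let $|\mathcal B|\ge2$, and fix $C\ge2^{16}$. As $K\to\infty$,*

$$\inf_\ell\ \sup_{\mathcal M(C)}\left(\frac{\mathbb E\,\ell(X_1^K|Y_1^K)}K-H(\mathbf X|\mathbf Y)\right)=\Theta\!\left(\frac1{\log K}\right),$$

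*where the infimum is over all lossless codes that are prefix-free for each $y_1^K$. Algorithm B with $n=\lceil\sqrt K\rceil$ attains this order.*

*Proof.* The upper bound is (20). For the lower bound we use only the letters 0 and 1. Let $k=\lceil3\log K\rceil$ and $r=\lceil\log k\rceil+1$, and let $\mathbf Y$ consist of independent fair bits.

Call a time $t$ *marked* if the pattern $0^{r-1}1$ ends in $\mathbf Y$ at $t$ but at none of $t-k,\dots,t-1$. Marked times are more than $k$ apart. The pattern cannot overlap itself, so a given time is marked with probability at least

$$2^{-r}(1-k2^{-r})\ge\frac1{8k}.$$

Fix $f:\{0,1\}^{k+1}\to\{0,1\}$. Given $\mathbf Y$, let the bits $X_t$ be independent. At an unmarked time, $X_t$ is fair. At a marked time, it equals $f(Y_{t-k}^t)$ with probability $3/4$. The pair is stationary, and with $h$ the binary entropy function,

$$H(\mathbf X|\mathbf Y)\le1-\frac{1-h(1/4)}{8k}.\tag{26}$$

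We check that the pair belongs to $\mathcal M(C)$. Relative to a fair bit, each marked time contributes a factor $1/2$ or $3/2$ to the probability of a binary joint word $w$. The factors at positions $t\ge k+r$ are determined by $w$. Let $\Pi(w)$ be their product. At most two of the first $k+r-1$ positions are marked, so

$$\frac{P(w)}{4^{-|w|}\Pi(w)}\in\Big[\frac14,\frac94\Big],\qquad\frac{\Pi(vv')}{\Pi(v)\Pi(v')}\in\Big[\frac14,\frac94\Big].$$

It follows that

$$\frac1{81}\le\frac{P(vv')}{P(v)P(v')}\le81,$$

which gives (13) with $d=0$. Each binary joint symbol has probability at least $1/8$. Hence

$$P(vav')\le81P(va)P(v')\le8\cdot81^2\,P(va)P(av'),$$

and (12) holds because $8\cdot81^2<2^{16}$.

Now choose $f$ uniformly at random. Two contexts $Y_{t-k}^t$ at different times agree with probability $2^{-k-1}$, even when they overlap. With probability at least $1-1/K$, the contexts at times $1,\dots,K$ are therefore all distinct. In that case $X_1^K$ is equiprobable given $\mathbf Y$ under the mixture over $f$. So the mixture has $H(X_1^K|Y_1^K)\ge K-1$.

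For every prefix code, some $f$ consequently has $\mathbb E\ell\ge K-1$. By (26), its redundancy is at least $(1-h(1/4))/(8k)-1/K$, which is of order $1/\log K$. ∎

## IV. Example

Consider the four-state Markov chain simulated in [17], with $\mathcal A=\mathcal B=\{0,1\}$. From $(0,0)$ or $(1,1)$, it stays in place with probability $0.9$ and moves to each other state with probability $1/30$. From $(0,1)$ or $(1,0)$, the next state is equiprobable.

The two diagonal states have total stationary probability $15/17$, so

$$H(\mathbf X,\mathbf Y)=\tfrac{15}{17}\big(h(0.1)+0.1\log3\big)+\tfrac4{17}\approx0.789.$$

Take the Elias delta code for the lengths and $K\ge n\log n$. By Theorem 3, the coefficient of $\log\log n/\log n$ in the average redundancy of Algorithm A is about $0.789$. The worst-case coefficient of Theorem 2 for these alphabets is 6. On this chain, Algorithm B uses the same phrases and has average redundancy $O(1/\log n)$.

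## References

[1] J. Ziv and A. Lempel, "A universal algorithm for sequential data compression," *IEEE Trans. Inf. Theory*, vol. 23, 1977.

[2] J. Ziv and A. Lempel, "Compression of individual sequences via variable-rate coding," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[3] A. D. Wyner and J. Ziv, "The sliding-window Lempel-Ziv algorithm is asymptotically optimal," *Proc. IEEE*, vol. 82, 1994.

[4] F. M. J. Willems, "Universal data compression and repetition times," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[5] P. C. Shields, "Universal redundancy rates do not exist," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[6] E. Plotnik, M. J. Weinberger and J. Ziv, "Upper bounds on the probability of sequences emitted by finite-state sources and on the redundancy of the Lempel-Ziv algorithm," *IEEE Trans. Inf. Theory*, vol. 38, 1992.

[7] S. A. Savari, "Redundancy of the Lempel-Ziv string matching code," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

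[8] A. J. Wyner, "The redundancy and distribution of the phrase lengths of the fixed-database Lempel-Ziv algorithm," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[9] A. D. Wyner and A. J. Wyner, "Improved redundancy of a version of the Lempel-Ziv algorithm," *IEEE Trans. Inf. Theory*, vol. 41, 1995.

[10] Y. Wu, "Lempel-Ziv parsing with match-length-dependent windows: Universality and limits," arXiv:2610.06530, 2026.

[11] J. Ziv, "Universal decoding for finite-state channels," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[12] T. Uyematsu and S. Kuzuoka, "Conditional Lempel-Ziv complexity and its application to source coding theorem with side information," *IEICE Trans. Fundamentals*, vol. E86-A, 2003.

[13] H. Cai, S. R. Kulkarni and S. Verdú, "An algorithm for universal lossless compression with side information," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[14] E.-H. Yang, A. Kaltchenko and J. C. Kieffer, "Universal lossless data compression with side information by using a conditional MPM grammar transform," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

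[15] P. Subrahmanya and T. Berger, "A sliding window Lempel-Ziv algorithm for differential layer encoding in progressive transmission," in *Proc. IEEE Int. Symp. Inf. Theory*, 1995.

[16] T. Jacob and R. K. Bansal, "On the optimality of sliding window Lempel-Ziv algorithm with side information," in *Proc. Int. Symp. Inf. Theory and Its Applications*, 2008.

[17] Y. Im and S. Verdú, "Optimal universal lossless compression with side information," arXiv:1707.05421, 2017.

[18] L. Gavalakis and I. Kontoyiannis, "Sharp second-order pointwise asymptotics for lossless compression with side information," arXiv:2005.10823, 2020.

[19] P. Elias, "Universal codeword sets and representations of the integers," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[20] E. R. Fiala and D. H. Greene, "Data compression with finite windows," *Commun. ACM*, vol. 32, 1989.

[21] A. Galves and B. Schmitt, "Inequalities for hitting times in mixing dynamical systems," *Random Comput. Dynam.*, vol. 5, 1997.
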